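\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem*{example*}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}

\begin{document}
\title{Limits of Subdivision for Forward Invariance\\ in Neural Network Controlled Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Interval methods certify forward invariance by checking signs on the faces of a box in coordinates $y=Tx$. We ask how much can be gained by optimizing $T$, bounding the network exactly, and replacing the box by any finite union of boxes in these coordinates. We study $\dot x=-x+N(x)+w$ with $w\in[-1,1]^n$, where $N(0)=0$ and $N$ has Euclidean Lipschitz constant at most $\gamma<1$. A ball of radius $\sqrt n/(1-\gamma)$ is always invariant. With absolute constants $c,C$, we prove that (i) for $\gamma\ge C/\sqrt n$, a ReLU network of polynomial size forces every invariant union, for every $T$, to have radius at least $\sqrt n\,e^{c\gamma\sqrt n}$; (ii) in the same range, a linear controller forces radius $\sqrt n\,e^{c\gamma^2n}$ in the original coordinates; (iii) for $\gamma\le c/\log(2n)$, every such network admits a nested family of invariant unions in the original coordinates, whose smallest member has radius at most $\sqrt n\,\kappa^{C\kappa}$, where $\kappa=2+\gamma^2n$.
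\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{robustly} forward invariant set proves that a neural network controlled system stays safe for all time, provided that the set avoids the unsafe states. Its size is therefore as important as its existence.

Harapanahalli, Jafarpour and Coogan \cite{HJC} certify an invariant box by evaluating an inclusion function on each face. They shrink the box through a nested family, and they obtain parallelotopes by a change of coordinates $y=Tx$. When the resulting set is too large, there are three natural remedies: tighten the inclusion function, choose a better $T$, or subdivide and certify a union of many small boxes. We show that all three together can fail by a factor exponential in $\sqrt n$, even for a closed loop that contracts in the Euclidean norm.

\paragraph*{Literature review}
The face test has been extended to convex polytopes by lifting \cite{HC}, and a given nonconvex polytopic set can be checked exactly for linear plants with piecewise affine networks \cite{JSO}. For discrete-time systems, subdivision yields invariance algorithms that are complete up to a robustness margin \cite{LL}. It has recently been applied to neural network control systems \cite{YZX}. In continuous time, abstractions that record only the flow across cell faces are known to contain spurious paths \cite{MB}. We are not aware of an earlier bound on the resulting loss that holds for all coordinates and all numbers of boxes.

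Our lower bounds use a mechanism resembling the wrapping effect in interval forward substitution \cite{Rump}. Here it constrains the invariant sets themselves, however they are computed. Our upper bound treats paths through a grid as perturbed asynchronous iterations. The induction on the number of active coordinates is adapted from the theory of linear desynchronized systems \cite{AKKK,Koz}. The norms that we put on paths come from Pisier and Xu \cite{PX}; see also \cite{MSZ}.

\paragraph*{Contributions}
We work with the plant $\dot x=-x+u+w$ and controllers of Euclidean gain $\gamma<1$. Proposition~\ref{prop:amp} shows how the faces of an invariant union amplify the disturbance. Theorem~\ref{thm:fixed} deduces a loss exponential in $\gamma^2n$ in the original coordinates. Our main result, Theorem~\ref{thm:all}, gives for $\gamma\ge C/\sqrt n$ one ReLU network of polynomial size that forces a loss $e^{c\gamma\sqrt n}$ for every $T$. For $\gamma\le c/\log(2n)$, Theorem~\ref{thm:upper} constructs nested invariant unions that match Theorem~\ref{thm:fixed} up to a logarithm in the exponent. Together, these results show that the worst-case loss of the best union in the best coordinates stays bounded as $n\to\infty$ if and only if $\gamma=O(n^{-1/2})$. A single box already reaches this order of gain.

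\paragraph*{Notation}
We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, sum and maximum norms, and $|M|$ for the Euclidean operator norm. Let $B_r=\{x:|x|\le r\}$ and $\rad\X=\sup_{x\in\X}|x|$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

\section{Problem Statement}
Consider the closed-loop system
\begin{equation}\label{eq:sys}
\dot x=f(x)+w,\qquad f(x)=-x+N(x),
\end{equation}
with state $x\in\R^n$ and a piecewise continuous disturbance $w(t)\in[-1,1]^n$. The feed-forward network $N$ has \emph{gain} $\gamma\in(0,1)$, meaning that $N(0)=0$ and $|N(x)-N(x')|\le\gamma|x-x'|$. A set is \emph{invariant} if no trajectory leaves it, under any disturbance.

Two trajectories with the same disturbance approach each other at rate $1-\gamma$. Every nonempty compact invariant set therefore contains the equilibrium of each constant disturbance. In particular, it contains $0$ and has radius at least $\sqrt n/(1+\gamma)$. Conversely, the ball of radius $\sqrt n/(1-\gamma)$ is invariant.

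For invertible $T$, a \emph{$T$-union} is a nonempty finite union of full-dimensional parallelotopes $T^{-1}[\underline y,\overline y]$. We measure the loss incurred by these sets with
\[
\chi_T(N)=\inf\{n^{-1/2}\rad\X:\X\text{ is an invariant $T$-union}\},
\]
where $\inf\emptyset=\infty$. If $\gamma\sqrt n<1$, the cube of half-width $1/(1-\gamma\sqrt n)$ is invariant, so
\begin{equation}\label{eq:box}
\chi_\Id(N)\le 1/(1-\gamma\sqrt n).
\end{equation}
Our goal is to bound $\chi_T(N)$ beyond this range.

\section{Invariant Unions of Parallelotopes}
\subsection{Exposed Faces}
Let $a_1^\top,\dots,a_n^\top$ be the rows of $T$, and let $\X$ be a $T$-union. The hyperplanes bounding its parallelotopes cut $\R^n$ into a grid of closed cells. A face is \emph{exposed} if it separates a cell contained in $\X$ from one that is not. Let $\partial_i^\pm\X$ be the union of the closed exposed faces with outward normal $\pm a_i$, and put $\partial_i\X=\partial_i^+\X\cup\partial_i^-\X$. Then $\partial\X=\bigcup_i\partial_i\X$. The test of \cite[Prop.~1]{HJC} extends as follows.

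\begin{proposition}[Face test]\label{prop:test}
A $T$-union $\X$ is invariant if and only if, for every $i$ and both signs,
\begin{equation}\label{eq:test}
\pm a_i^\top f(x)\le-|a_i|_1\quad\text{for all }x\in\partial_i^\pm\X.
\end{equation}
\end{proposition}
\begin{proof}
Near a relative interior point of an exposed face, $\X$ is a half-space. The worst constant disturbance gives \eqref{eq:test} there, and continuity extends it to the closed face.

Conversely, take a point $x$ in a cell of $\X$, and put $v=f(x)+w$. Consider $i=1,\dots,n$ in turn. If $x$ lies on an $i$th face of the current cell and $v$ points strictly out of it, that face is not exposed, so we pass to the neighboring cell. The final cell lies in $\X$ and contains $x+sv$ for small $s>0$. Nagumo's theorem for closed sets \cite[Thm.~4.7]{BM} gives invariance for constant disturbances. Piecewise constant approximation gives the general case.
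\end{proof}

A face can only end where it meets another face.

\begin{lemma}[Sliding]\label{lem:slide}
Let $F\subset\{1,\dots,n\}$, $i\notin F$ and $x\in\partial_i^\pm\X$. Suppose that $a_l^\top y=0$ for all $l\notin F$, and that the segment from $x$ to $x+y$ misses $\partial_l\X$ for all $l\in F$. Then $x+y\in\partial_i^\pm\X$.
\end{lemma}
\begin{proof}
Take the sign $+$. A point belongs to $\partial_i^+\X$ exactly when arbitrarily near it there are points $p\in\X$ and $p'\notin\X$, on no grid hyperplane, with $T(p'-p)$ a positive multiple of $e_i$. Choose such pairs near $x$, with $p+y$ and $p'+y$ also off the hyperplanes. By compactness, the segments from $p$ to $p+y$ and from $p'$ to $p'+y$ miss $\partial_l\X$ for $l\in F$. They miss the other faces because $a_l^\top y=0$ for $l\notin F$. Hence $p+y\in\X$ and $p'+y\notin\X$.
\end{proof}

\subsection{Amplification of the Disturbance}
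By \eqref{eq:test}, no $l$th face passes where $a_l^\top f$ is small. The other faces must extend across that region, and the sign condition must hold all along them. This excludes them from a larger region, and the argument repeats.

Partition the indices into groups $I_0,\dots,I_k$, and define
\begin{align*}
H_j&=\{v:a_l^\top v=0\text{ for }l\in I_0\cup\dots\cup I_{j-1}\},\\
E_j&=\{v:a_l^\top v=0\text{ for }l\in I_j\cup\dots\cup I_k\}.
\end{align*}
Let $\Pi_j$ be the orthogonal projection onto $H_j$. For $i\in I_j$, put $\alpha_i=|\Pi_ja_i|>0$.

\begin{proposition}[Amplification]\label{prop:amp}
Let $f(x)=Ax$ on a cone $\mathcal C$. Suppose that numbers $\rho_0,\dots,\rho_k>0$ and vectors $z$ and $y_i$, $i\notin I_0$, satisfy the following.
\begin{enumerate}[(a)]
\item For $j\ge1$ and $i\in I_j$, we have $y_i\in E_j$, $Ay_i\in H_{j-1}$, $a_i^\top Ay_i\ge\rho_j\alpha_i$, and $|a_l^\top Ay_i|<\rho_{j-1}\alpha_l$ for all $l\in I_{j-1}$.
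\item $Az\in H_k$, and $|a_l^\top Az|<\rho_k\alpha_l$ for all $l\in I_k$.
\item $z+\sum_{j=1}^k\theta_jy_{i_j}\in\mathcal C$ whenever $i_j\in I_j$ and $|\theta_j|\le1$.
\end{enumerate}
Then every invariant $T$-union $\X$ contains $z/\rho_0$.
\end{proposition}
\begin{proof}
Fix $0<s\le1/\rho_0$. Let $\Omega_j$ consist of the points $s(z+\sum_{h>j}\theta_hy_{i_h})$ with $i_h\in I_h$ and $|\theta_h|\le1$. Thus $\{sz\}=\Omega_k\subseteq\dots\subseteq\Omega_0\subseteq\mathcal C$. We prove by induction on $j$ that, for $i\in I_j$,
\begin{equation}\label{eq:claim}
x\in\Omega_j\cap\partial_i^\pm\X,\ Ax\in H_j
\ \Longrightarrow\ \pm a_i^\top Ax\le-s\rho_j\alpha_i.
\end{equation}
For $j=0$, this follows from \eqref{eq:test} and $|a_i|_1\ge\alpha_i$.

Levels $0,\dots,j$ of \eqref{eq:claim} have the following consequence.

$(*_j)$ If $x\in\Omega_j$, $Ax\in H_j$ and $|a_l^\top Ax|<s\rho_j\alpha_l$ for all $l\in I_j$, then $x\notin\partial_l\X$ for all $l\in I_0\cup\dots\cup I_j$.

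Indeed, level $j$ excludes $l\in I_j$. For $h<j$, level $h$ excludes $l\in I_h$, because $Ax\in H_h$ and $a_l^\top Ax=0$.

Now let $j\ge1$, and let $x$ satisfy the hypothesis of \eqref{eq:claim}. By (a), statement $(*_{j-1})$ applies to every point between $x$ and $x\pm sy_i$. Lemma~\ref{lem:slide} gives $x\pm sy_i\in\partial_i^\pm\X$. Hence $\pm a_i^\top A(x\pm sy_i)\le0$, and (a) yields \eqref{eq:claim}.

By (b) and $(*_k)$, $sz\notin\partial\X$ for all $0<s\le1/\rho_0$. Also $0\in\X$, and $0\notin\partial\X$ by \eqref{eq:test}. The whole segment therefore lies in $\X$.
\end{proof}

\section{Exponential Lower Bounds}
\subsection{The Original Coordinates}
\begin{theorem}[A linear obstruction]\label{thm:fixed}
If $\gamma^2n\ge8$, there is a linear controller $N$ of gain $\gamma$ with
\[
\chi_\Id(N)\ge 2^{\gamma^2n/8}/\sqrt{2\gamma^2n}.
\]
\end{theorem}
\begin{proof}
Let $m\le n$ be a power of two, let $\mathsf H$ be a Hadamard matrix of order $m$, and put $k=\lfloor n/m\rfloor-1$. Divide the first $(k+1)m$ coordinates into blocks $x^{(0)},\dots,x^{(k)}$ of size $m$. Set $N(x)^{(j)}=\gamma m^{-1/2}\mathsf Hx^{(j-1)}$ for $j\ge1$, and set the other outputs to zero. Let $I_j$ be block $j$, with any leftover indices added to $I_0$.

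Take $\rho_j=\varrho^j$, where $0<\varrho<\gamma\sqrt m$. For $i\in I_j$, let $y_i$ be the corresponding row of $\mathsf H$, placed in block $j-1$ and multiplied by $\varrho^j/(\gamma\sqrt m)$. Let $z$ be supported on block $k$, with $|z|_\infty<\varrho^k$. Conditions (a)--(c) hold with $\mathcal C=\R^n$. Letting $\varrho\uparrow\gamma\sqrt m$, every invariant union satisfies
\begin{equation}\label{eq:had}
\rad\X\ge\sqrt m\,(\gamma\sqrt m)^k.
\end{equation}
Choose the least $m$ with $\gamma\sqrt m\ge2$. Then $s=n/m>\gamma^2n/8\ge1$, and $\chi_\Id(N)\ge2^{s-2}/\sqrt s$. This expression increases for $s\ge1$, which gives the bound.
\end{proof}

\begin{example*}
Take $n=128$, $\gamma=3/4$ and $m=16$. The ball of radius $46$ is invariant. By \eqref{eq:had}, every invariant union of axis-aligned boxes has radius at least $4\cdot3^7=8748$.
\end{example*}

\subsection{All Coordinates at Once}
An orthogonal change of coordinates turns each $m^{-1/2}\mathsf H$ above into the identity and removes the obstruction. To defeat every $T$, we use a network that equals different random matrices on different cones.

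We need a Gaussian estimate, proved by a projection argument from discrepancy theory \cite{Roth}. It uses three facts about a standard Gaussian vector $g$. The probability of an intersection of symmetric slabs is at least the product of their probabilities \cite{Sidak}. A $1$-Lipschitz function of $g$ deviates from its mean by $s$ or more, in a given direction, with probability at most $e^{-s^2/2}$ \cite[Thm.~5.6]{BLM}. Translating a symmetric convex set does not increase its probability \cite{And}.

\begin{lemma}[Gaussian vectors and slabs]\label{lem:gauss}
Let $Y\subseteq\R^n$ be a subspace of dimension $d$, and let $g_Y$ be the projection of $g$ onto $Y$. Let $P=\{y\in Y:|c_l^\top y|\le t_l\text{ for all }l\}$, where $|c_l|\le1$, $t_l\ge2$ and $\sum_le^{-t_l^2/2}\le10^{-4}d$. Fix $v\in\R^n$. Each of the following has probability at least $1-3e^{-cd}$:
\begin{enumerate}[(i)]
\item $\dist(g_Y,P)\le\sqrt d/25$;
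\item some $y\in P$ has $|y|\le2\sqrt d$ and $(g+v)^\top y\ge d/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\mu=\mathbb E\dist(g_Y,P)$. The first two facts give
\[
e^{-\mu^2/2}\ge\Pr(g_Y\in P)\ge\prod_l(1-e^{-t_l^2/2})\ge e^{-2\cdot10^{-4}d}.
\]
Thus $\mu\le\sqrt d/50$, and concentration gives (i). With the stated probability we also have $0.9\sqrt d\le|g_Y|\le2\sqrt d$. The point $y\in P$ nearest to $g_Y$ then satisfies $|y|\le|g_Y|$ and $g^\top y\ge|y|^2\ge d/2$. This proves (ii) for $v=0$. The vectors for which (ii) then fails form a symmetric convex set, so the third fact gives (ii) for every $v$.
\end{proof}

\begin{theorem}[An obstruction in all coordinates]\label{thm:all}
For every $n$ and every $\gamma\in[C/\sqrt n,1)$, there is a ReLU network $N$ of gain $\gamma$, with no biases and at most $n^C$ neurons, such that
\[
\chi_T(N)\ge e^{c\gamma\sqrt n}\quad\text{for every invertible }T.
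\]
\end{theorem}
\begin{proof}
(Parameters). Put
\[
\sigma=\gamma/60,\quad m=\lceil44\sqrt n/\sigma\rceil,\quad k=\lfloor n/(1000m)\rfloor.
\]
Then $k\ge c\gamma\sqrt n$, and $k$ and $n$ exceed any required absolute constant. Let $I_0,\dots,I_{k-2}$ have size $m$, let $I_{k-1}$ have size $km$, and let $I_k$ contain the remaining indices. Set $\rho_k=11$ and $\rho_j=11\cdot2^{j-k}/k$ for $j<k$.

Call a pair $(M,u)$ \emph{good for $T$} if, with $A=M-\Id$, some vectors $z,y_i$ satisfy (a) and (b) of Proposition~\ref{prop:amp}, together with
\begin{equation}\label{eq:small}
\begin{gathered}
|z|_\infty\le5,\qquad|z-u|\le\sqrt n/7,\\
|y_i|_\infty\le k\rho_{j-1}/11,\quad|y_i|\le2\sqrt n\,\rho_{j-1}/11
\end{gathered}
\end{equation}
for $i\in I_j$, $j\ge1$. Since $\sum_{j<k}\rho_j\le11/k$, all points $x$ in condition (c) then satisfy
\begin{equation}\label{eq:region}
|x|_\infty\le6,\qquad|x-u|\le\sqrt n/5.
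\end{equation}

(One transformation). Fix $T$. Let $M$ have independent centered Gaussian entries of variance $\sigma^2/n$, and let $u$ be an independent standard Gaussian vector. We show that $(M,u)$ is good with probability at least $1/2$.

We have $|M|\le3\sigma$, and hence $|A|\le2$, except with probability $2e^{-cn}$ \cite[Sec.~7.3]{Ver}. For $l\in I_j$, define
\[
c_l=A^\top\Pi_ja_l/\max\{2\alpha_l,|A^\top\Pi_ja_l|\}.
\]
If $|A|\le2$ and $Ay\in H_j$, then $a_l^\top Ay=2\alpha_lc_l^\top y$.

Fix $j\ge1$ and $i\in I_j$. Condition on the vectors $M^\top a_l$ with $l\in I_0\cup\dots\cup I_{j-1}$. They determine the subspace $Y=\{y\in E_j:Ay\in H_{j-1}\}$, of dimension $d\ge|I_{j-1}|$, and the polytope
\[
P=\{y\in Y:|y|_\infty\le k,\ |c_l^\top y|\le5\text{ for }l\in I_{j-1}\}.
\]
Lemma~\ref{lem:gauss} applies, because $n\le1000(k+1)d$ gives $de^{-25/2}+ne^{-k^2/2}\le10^{-4}d$. The vector $\Pi_ja_i$ is orthogonal to all the $a_l$ used in the conditioning. Conditionally, therefore,
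\[
A^\top a_i=\frac{\sigma\alpha_i}{\sqrt n}(g+v),
\]
with $g$ standard Gaussian and $v$ fixed. Except with probability $3e^{-cm}$, Lemma~\ref{lem:gauss}(ii) supplies a vector $y$. Put $y_i=\rho_{j-1}y/11$. Then
\[
a_i^\top Ay_i\ge\frac{\sigma|I_{j-1}|}{22\sqrt n}\rho_{j-1}\alpha_i\ge\rho_j\alpha_i.
\]
When $|A|\le2$, the other requirements on $y_i$ follow from $y\in P$ and $|y|\le2\sqrt n$.

To find $z$, condition on $M$ and take $Y=\{z:Az\in H_k\}$. Its codimension is at most $n/500$, so $\dist(u,Y)\le\sqrt n/10$ except with probability $e^{-cn}$. Apply Lemma~\ref{lem:gauss}(i) to $u$, with the constraints $|z|_\infty\le5$ and $|c_l^\top z|\le5$ for $l\in I_k$. Since $1/10+1/25<1/7$, this supplies $z$. The total failure probability is at most $3ne^{-cm}+Ce^{-cn}\le1/2$, because $m\ge\sqrt n$.

(All transformations). Goodness is expressed by an existential formula over the reals in $(T,M,u)$. The formula has polynomially many variables and polynomial inequalities, all of bounded degree, once $\Pi_ja_i$ and $\alpha_i$ are introduced through auxiliary variables. Families defined by such formulas have polynomial VC dimension \cite[Sec.~2]{GJ}. For a family of VC dimension at most $h$, a sample of $Ch$ independent points meets every member of measure at least $1/2$, with probability at least $3/4$ \cite{BEHW}.

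Apply this to the sets of good pairs, indexed by $T$. We obtain pairs $(M_p,u_p)$, $p=1,\dots,q$, with $2\le q\le n^C$, such that every $T$ has a good pair among them. By a union bound, we may also require
\[
|M_p|\le3\sigma,\qquad|u_p^\top u_{p'}/n-\delta_{pp'}|\le0.01
\]
for all $p,p'$. In particular, $|u_p-u_{p'}|\le1.5\sqrt n$.

(The network). Let $\clip(x,r)$ truncate each coordinate of $x$ to $[-r,r]$. Define
\begin{align*}
r_p(x)&=\frac{12}{n}\max\Big\{0,\min_{p'\ne p}(u_p-u_{p'})^\top x\Big\},\\
N(x)&=\sum_{p=1}^qM_p\clip(x,r_p(x)).
\end{align*}
These formulas use polynomially many linear maps and pairwise minima and maxima. They therefore define a ReLU network of polynomial size without biases.

Where $u_p^\top x$ is largest, only the $p$th term can be nonzero. The function $r_p$ is $18/\sqrt n$-Lipschitz, so this term has Lipschitz constant at most $3\sigma(1+18)\le\gamma$. These closed convex regions cover $\R^n$, and hence $N$ has gain $\gamma$.

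On the cone $\mathcal C_p=\{x:|x|_\infty\le r_p(x)\}$ we have $N(x)=M_px$. If \eqref{eq:region} holds with $u=u_p$, then $r_p(x)\ge12(0.98-0.3)>6$, so $x\in\mathcal C_p$. Given $T$, choose a good pair. Proposition~\ref{prop:amp} applies with $\mathcal C=\mathcal C_p$, and $|z|\ge\sqrt n/2$. Thus
\[
\chi_T(N)\ge1/(2\rho_0)=k2^k/22\ge2^k.\qedhere
\]
\end{proof}

\begin{remark}[Scope]
Theorem~\ref{thm:all} allows any inclusion function, any number of boxes, and arbitrarily ill-conditioned $T$. The network is positively homogeneous, so rescaling the disturbance leaves the relative loss unchanged. The theorem does require a common $T$ for all boxes, and invariance at every instant. It does not cover the lifted polytopes of \cite{HC}, or certificates that let the state leave a set and return later.
\end{remark}

\section{A Nested Family of Invariant Unions}
We now prove an upper bound for $T=\Id$. Put $\kappa=2+\gamma^2n$. Call $x_0,\dots,x_\ell$ a \emph{path} if
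\[
x_{k+1}=x_k+D_k(f(x_k)+w_k),\qquad|w_k|_\infty\le2,
\]
where $D_k$ is diagonal with entries in $[0,1]$, at most one of them nonzero. On a fine grid, crossing faces that fail the test \eqref{eq:test} produces a path. It will therefore suffice to bound all paths.

\subsection{Variation Estimates}
For a sequence $u=(u_0,\dots,u_\ell)$ in $\R^n$, set $u_{-1}=0$ and write $u^i$ for its $i$th coordinate sequence. Define $\|u\|=\max_k|u_k|$ and
\begin{align*}
V_p(u)^p&=\max_{-1\le k_0<k_1<\cdots}\ \sum_j|u_{k_{j+1}}-u_{k_j}|^p,\\
\K_t(u)&=\min_v\{V_1(v)+t\|u-v\|\}.
\end{align*}
Write $u\preceq(a,b)$ if $\K_t(u)\le a\sqrt t+bt$ for all $t>0$. Such bounds add when sequences are added. We use four elementary facts.
\begin{enumerate}[(F1)]
\item For $t\le1$, $\K_t(u)=t\|u\|$. Hence $u\preceq(a,b)$ implies $\|u\|\le a+b$, and $u\preceq(a+a',b)$ implies $u\preceq(a,a'+b)$.
\item $\K_t(u)\le2\sqrt t\,V_2(u)$. To see this, let $v$ start at zero and jump to $u_k$ whenever the error exceeds $\eta=V_2(u)/\sqrt t$. Then $V_1(v)\le V_2(u)^2/\eta$.
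\item If $u_0=0$ and every $u^i$ is monotone, then $V_2(u)=\|u\|=|u_\ell|$.
\item Applying a $\gamma$-Lipschitz map that fixes zero multiplies $V_p$ and $\K_t$ by at most $\gamma$.
\end{enumerate}

A \emph{filter} is an operator $S$ given by
\[
(Su)_0=0,\qquad(Su)_{k+1}=(\Id-D_k)(Su)_k+D_ku_k,
\]
for arbitrary diagonal $D_k$ with entries in $[0,1]$. Replace the entries by independent Bernoulli variables with those means. This expresses $S$ as an average of filters that sample and hold each coordinate. Consequently,
\begin{equation}\label{eq:vd}
V_p((Su)^i)\le V_p(u^i),\qquad p=1,2.
\end{equation}
The logarithm in the next lemma is the familiar one from triangular truncation, as in the analysis of Gauss--Seidel sweeps \cite{Osw}.

\begin{lemma}[General filters]\label{lem:filter}
There is $L=C\log(2n)\ge1$ such that $u\preceq(a,b)$ implies $Su\preceq(La,C\sqrt n\,b)$ for every filter $S$, and
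\begin{equation}\label{eq:max}
\Big(\sum_i\max_{k<\ell}|u_k^i|^2\Big)^{1/2}\le La+C\sqrt n\,b.
\end{equation}
\end{lemma}
\begin{proof}
We first show that every nonzero sequence $v$ satisfies
\begin{equation}\label{eq:three}
\K_t(Sv)\le\min\Big\{\sqrt nV_1(v),\,t\sqrt n\|v\|,\,C\sqrt{tV_1(v)\|v\|}\Big\}.
\end{equation}
The first two bounds follow coordinatewise. For the third, divide the indices $-1,\dots,\ell$ into at most $2V_1(v)/\|v\|$ consecutive blocks, each with internal variation at most $\|v\|$. Let $\beta_{ri}$ be the initial absolute value of $v^i$ in block $r$ plus its variation there. The triangle inequality gives $\sum_i\beta_{ri}^2\le4\|v\|^2$. Separating increments within blocks from increments between blocks gives $V_2(v^i)^2\le5\sum_r\beta_{ri}^2$. By \eqref{eq:vd}, $V_2(Sv)^2\le40V_1(v)\|v\|$, and (F2) proves \eqref{eq:three}.

Let $J=\lceil\log_2\sqrt n\rceil$, and let $v_j$ attain $K_j=\K_{4^jt}(u)$. Write
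\[
u=v_{-J}+\sum_{j=-J}^{J-1}(v_{j+1}-v_j)+(u-v_J).
\]
Since $K_{j+1}\le4K_j$, we have $V_1(v_{j+1}-v_j)\le5K_j$ and $\|v_{j+1}-v_j\|\le2K_j/(4^jt)$. Apply the first bound of \eqref{eq:three} to $v_{-J}$, the second to $u-v_J$, and the third to the differences. This gives
\[
\K_t(Su)\le C\sum_{|j|\le J}2^{-j}K_j\le La\sqrt t+C\sqrt n\,bt.
\]
For \eqref{eq:max}, choose the filter that samples each coordinate once, at its largest absolute value, and use (F1).
\end{proof}

\begin{lemma}[Filters with few held coordinates]\label{lem:few}
Suppose that every $D_k$ vanishes outside a fixed index set $I$, and has at most $\nu$ diagonal entries on $I$ different from one. Then
\begin{gather*}
\|Su\|\le\|u\|+\sqrt\nu\max_k|u_k|_\infty,\\
V_2(Su)\le(1+2\sqrt\nu)V_2(u).
\end{gather*}
\end{lemma}
\begin{proof}
By averaging, assume that all entries are zero or one, and discard the coordinates outside $I$. The vectors $(Su)_{k+1}$ and $u_k$ differ in at most $\nu$ coordinates, which gives the first bound.

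Put $y_{k+1}=(Su)_{k+1}-u_k$. Each $y^i$ is a sum of disjointly supported pieces, one for each maximal run $k_0<k\le k_1$ with $(D_k)_{ii}=0$. On that run, $y^i_{k+1}=u^i_{k_0}-u^i_k$. The piece has squared $2$-variation at most $2V_2(u;[k_0,k_1])^2$, where the variation of $u$ is restricted to that interval. Each increment of $y^i$ involves at most two pieces, so
\[
V_2(y)^2\le4\sum_{\text{runs}}V_2(u;[k_0,k_1])^2.
\]
Each index lies in at most $\nu$ runs. The intervals thus split into $\nu$ families with disjoint interiors, and the right side is at most $4\nu V_2(u)^2$.
\end{proof}

\subsection{A Uniform Bound on Paths}
For a path, write $\bar x=(x_k-x_0)_k$ and $\Delta=|x_\ell-x_0|$. A coordinate \emph{turns} if it is not monotone along the path.

\begin{lemma}[Improving a bound]\label{lem:improve}
Suppose that a path satisfies $\bar x\preceq(a,b)$ with $b\ge\sqrt n$. Then
\begin{enumerate}[(i)]
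\item $\bar x\preceq(2\Delta+3\gamma La,\,C\sqrt\kappa\,b)$;
\item $x_\ell=x_0+\Theta(f(x_0)+\zeta)$, where $\Theta$ is diagonal with entries in $[0,1]$, $\Theta_{ii}=1$ if coordinate $i$ turns, and
\[
|\zeta|\le\gamma La+C\sqrt\kappa\,b,\quad|\zeta|_\infty\le\gamma(a+b)+2.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Put $g_k=N(x_k)-N(x_0)$, so that $g\preceq(\gamma a,\gamma b)$.

(Part (i)). With the filter $S$ of the path, $\bar x=S(g+w)+z$, where $z$ is the response to the constant sequence $f(x_0)$. Lemma~\ref{lem:filter} and $\|Sw\|\le2\sqrt n$ give $S(g+w)\preceq(\gamma La,b')$, with $b'=C\sqrt\kappa\,b$. The sequence $z$ is coordinatewise monotone, and $|z_\ell|\le\Delta+\gamma La+b'$. Now apply (F1)--(F3).

(Part (ii)). Let $R_i$ be the interval with center $N_i(x_0)$ and radius $2+\max_{k<\ell}|g_k^i|$. Each step replaces coordinate $i$ by a convex combination of itself and a point of $R_i$. Its final value is therefore a convex combination of its initial value and a point $N_i(x_0)+\zeta_i\in R_i$. If it ends outside $R_i$, it has stayed on one side of $R_i$ and moved monotonically. So we may take $\Theta_{ii}=1$ when it turns. The bounds on $\zeta$ follow from \eqref{eq:max} and (F1).
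\end{proof}

The next proof adds about $\gamma^{-2}$ turning coordinates at a time. This is the block size in Theorem~\ref{thm:fixed}.

\begin{proposition}[Paths stay bounded]\label{prop:paths}
If $\gamma L\le1/120$, every path satisfies $|x_\ell|\le2|x_0|+\sqrt n\,\kappa^{C\kappa}$.
\end{proposition}
\begin{proof}
Let $\nu=\min\{n,\lfloor(120\gamma)^{-2}\rfloor\}\ge1$. Suppose that, for some $G\ge\sqrt n$, every path with at most $m$ turning coordinates satisfies
\begin{equation}\label{eq:ind}
\bar x\preceq(6\Delta,G).
\end{equation}
For $m=0$ this holds with $G=\sqrt n$, by (F2) and (F3). We prove \eqref{eq:ind} for $m+\nu$, with $\kappa^CG$ in place of $G$.

(Rounds). Take a path whose set $I$ of turning coordinates has size at most $m+\nu$, and put $E=\|\bar x\|$. Split it greedily into maximal consecutive subpaths, called rounds, each with at most $m$ turning coordinates. A step changes only one coordinate, so every round except the last has exactly $m$. Let round $r$ start at $x_0+\xi_r$, and let $\Delta_r$ be the distance between its endpoints.

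Apply \eqref{eq:ind} and Lemma~\ref{lem:improve}(ii) to each round except the last. With $g_r=N(x_0+\xi_r)-N(x_0)$ and $G'=C\sqrt\kappa\,G\ge G$, we get
\begin{gather}
\xi_{r+1}=(\Id-\Theta_r)\xi_r+\Theta_r(f(x_0)+g_r+\zeta_r),\nonumber\\
|\zeta_r|+\sqrt\nu|\zeta_r|_\infty\le\Delta_r/10+G'.\label{eq:zeta}
\end{gather}
Here we used $6\gamma(L+\sqrt\nu)\le1/10$. Let $S$ be the filter with matrices $\Theta_r$ on $I$ and zero elsewhere. It satisfies the hypothesis of Lemma~\ref{lem:few}, and
\begin{equation}\label{eq:xi}
\xi=S(g+\zeta)+z.
\end{equation}
The sequence $z$ is coordinatewise monotone: it is the response to $f(x_0)$ on $I$, and it equals $\xi$ outside $I$.

(The starting points of the rounds). Write $u\sqsubseteq(a,b)$ if some $v$ has $V_2(v)\le a$ and $\|u-v\|\le b$. We claim that
\begin{equation}\label{eq:half}
\xi\sqsubseteq(a,b)\ \Longrightarrow\ S(g+\zeta)\sqsubseteq(a/2,\,b/2+2G').
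\end{equation}
Indeed, $g\sqsubseteq(\gamma a,\gamma b)$, so $Sg\sqsubseteq(a/10,b/10)$ by Lemma~\ref{lem:few}. Also $\Delta_r\le s_r+2b$ with $\sum_rs_r^2\le a^2$. By \eqref{eq:zeta}, we can split $\zeta_r$ into scalar multiples $\zeta_r'+\zeta_r''$ with
\[
|\zeta_r'|\le s_r/10,\qquad|\zeta_r''|+\sqrt\nu|\zeta_r''|_\infty\le b/5+G'.
\]
By \eqref{eq:vd}, $V_2(S\zeta')\le2(\sum_r|\zeta_r'|^2)^{1/2}\le a/5$. By Lemma~\ref{lem:few}, $\|S\zeta''\|\le2b/5+2G'$. This proves \eqref{eq:half}.

Start from $\xi\sqsubseteq(0,E)$. Equations \eqref{eq:xi} and \eqref{eq:half}, with (F3), give $V_2(z)=\|z\|\le2E'$, where $E'=E+G'$. They therefore replace any bound $(a,b)$ for $\xi$ by $(a/2+2E',\,b/2+2G')$. After finitely many iterations,
\begin{equation}\label{eq:coarse}
\xi\sqsubseteq(4E',5G').
\end{equation}

(The whole path). Call a round long if $\Delta_r>20G'$. By \eqref{eq:coarse}, and since the last round has $\Delta_r\le2E$, the long rounds satisfy $\sum\Delta_r^2\le CE'^2$.

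Fix $t>0$, and put $\mu=E'/\sqrt t+G'$. On a long round, use \eqref{eq:ind} with parameter $(6\Delta_r/\mu)^2$. It shows that $\bar x-\xi_r$ is within $2\mu$ of a sequence with $V_1\le72\Delta_r^2/\mu$. On any other round, $\bar x-\xi_r$ is within $121G'$ of zero. Concatenating these approximants at most doubles the sum of their variations. The deviations from the starting points thus contribute at most $CE'^2/\mu+Ct\mu$ to $\K_t(\bar x)$. Adding \eqref{eq:coarse}, and using (F1) and (F2), gives $\bar x\preceq(CE,CG')$.

Since $3\gamma L\le1/40$, an absolute number of applications of Lemma~\ref{lem:improve}(i) improves this to $\bar x\preceq(3\Delta+E/2,G'')$, with $G''\le\kappa^CG$. By (F1), $E/2\le3\Delta+G''$, and hence $\bar x\preceq(6\Delta,2G'')$. This completes the induction step.

(Conclusion). After $\lceil n/\nu\rceil\le C\kappa$ steps, \eqref{eq:ind} holds for all paths with $G=\sqrt n\,\kappa^{C\kappa}$. Lemma~\ref{lem:improve}(ii) gives
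\[
|x_\ell|\le(1+\gamma)|x_0|+(|x_\ell|+|x_0|)/20+C\sqrt\kappa\,G,
\]
and the result follows.
\end{proof}

\subsection{The Invariant Sets}
Let $[\underline{\mathsf F},\overline{\mathsf F}]$ be an inclusion function for $f$, that is, a rule that encloses the values of $f$ on each box. Assume that, for some finite $\lambda$, each output interval has width at most $\lambda$ times the longest side of the box. The natural inclusion function of any network with monotone Lipschitz activations has this property.

Tile $\R^n$ by cubes of side $\delta\le1/(\lambda+2)$. Draw an arrow from a cube to its upper neighbor in direction $i$ unless $\overline{\mathsf F}_i\le-1$ on their common face. Draw an arrow to its lower neighbor unless $\underline{\mathsf F}_i\ge1$ on their common face. For $r\ge0$, let $\X_r$ be the union of the cubes that meet $B_r$ and all cubes reachable from them.

\begin{theorem}[A nested family of invariant unions]\label{thm:upper}
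Let $N$ have gain $\gamma\le c/\log(2n)$, and put $\kappa=2+\gamma^2n$. The sets $\X_r$ are nested invariant finite unions of boxes, and
\[
B_r\subseteq\X_r\subseteq B_{2r+\sqrt n\,\kappa^{C\kappa}}.
\]
The set $\X_0$ attracts every trajectory, and $\chi_\Id(N)\le\kappa^{C\kappa}$.
\end{theorem}
\begin{proof}
Consider an upward arrow in direction $i$ from the cube with center $x$. The map $f$ is $2$-Lipschitz, and $x$ is at distance $\delta/2$ from the face. Hence $f_i(x)>-1-\lambda\delta-\delta$, so $f_i(x)+2\ge\delta$. The move to the next center is therefore a step of a path, with disturbance $2e_i$ and $D_{ii}=\delta/(f_i(x)+2)$. Downward arrows are symmetric.

Proposition~\ref{prop:paths} gives the outer inclusion, after enlarging $C$ to account for the size of a cube. In particular, $\X_r$ has finitely many cubes. No arrow leaves $\X_r$, so the inclusion function certifies \eqref{eq:test} on every exposed face. Nestedness holds by construction. Finally, every trajectory approaches the trajectory from $0$ with the same disturbance, which stays in $\X_0$.
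\end{proof}

\section{Conclusions}
For the system \eqref{eq:sys} with $C/\sqrt n\le\gamma\le c/\log(2n)$, taking suprema over networks of gain $\gamma$ gives
\begin{align*}
c\kappa&\le\log\sup_N\chi_\Id(N)\le C\kappa\log\kappa,\\
c\sqrt\kappa&\le\log\sup_N\inf_T\chi_T(N)\le C\kappa\log\kappa.
\end{align*}
The lower bounds continue to hold for all larger $\gamma<1$. For any fixed tolerance on the loss, exact inclusion functions, optimal coordinates and unlimited subdivision therefore extend the range of gains in \eqref{eq:box} by at most a constant factor.

The constants in Theorems~\ref{thm:all} and~\ref{thm:upper} have not been optimized, and those results are informative only in high dimension. We have not determined the exponent for the best $T$, which lies between $\sqrt\kappa$ and $\kappa\log\kappa$.

\end{document}
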